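# REJECTION OF GOOD DATA BY *S*-ESTIMATORS OF LOCATION AND SHAPE IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

The asymptotic rejection probability (ARP) of an *S*-estimator is the fraction of normal data that it rejects as outliers when the sample size $n$ is infinite. This paper studies what is actually rejected when the dimension $p$ and the ratio $n/p$ both tend to infinity, the data are normal and the estimate is a global minimizer. For every sequence of continuous $\rho$ functions whose breakdown point and ARP have positive limits, the fitted square distances follow the $\chi^2_p$ distribution asymptotically if and only if $n/p^{3/2}\to\infty$. The 50% breakdown biflat estimator attains its ARP under this condition and no weaker one. When $n$ is proportional to $p^{3/2}$, its standardized distances converge to a nonconvex proximal transform of a normal variable, and good data can split into two separated groups. When $n/p^{3/2}\to0$, it rejects half of the sample, whatever its ARP. For $n$ at least of order $p^{3/2}$, a simple correction restores the $\chi^2_p$ distribution, uniformly over weighted means and covariances with bounded weights.

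**1. Introduction.** Rocke (1996) observed that an *S*-estimator built from a fixed $\rho$ function stops giving zero weight to clear outliers as the dimension grows. He measured this by the ARP, and he introduced the biflat estimator, whose breakdown point and ARP can both be prescribed in high dimension. Maronna and Yohai (2017) recommend a variant of it for $p\ge15$, with a tuning constant fitted by simulation as a function of $n$ and $p$.

The ARP rests on asymptotic theory for fixed $p$ [Davies (1987); Lopuhaä (1989)]. Simulations show that robust distances can flag too many good points in finite samples [Cerioli, Riani and Atkinson (2009)], and better approximations have been developed for the minimum covariance determinant estimator [Hardin and Rocke (2005); Cerioli (2010)]. Limit theorems with growing $p$ are available for the *M*-estimators of Tyler and Maronna [Dümbgen (1998); Couillet, Pascal and Silverstein (2015)], but those estimators reject no points.

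We ask how large a sample must be before the ARP describes it, and what happens in smaller samples. The square distances of normal data have standard deviation $\sqrt{2p}$. A point of average weight reduces its own square distance by about $p^2/n$, and a rejected point gets no reduction. The two quantities are comparable when $n$ is of order $p^{3/2}$. We show that this is the exact threshold, and that no choice of $\rho$ with positive ARP and breakdown avoids it. We then find the limiting behavior at and below the threshold for a class that includes the biflat, and give a correction.

Several of the tools come from other problems. Proximal maps describe the residuals of convex regression *M*-estimators in high dimension [El Karoui, Bean, Bickel, Lim and Yu (2013)]. The construction in Lemma 1 is a version of the identity perturbation used to fit ellipsoids to random points [see Bandeira, Maillard, Mendelson and Paquette (2023)]. The small ball argument in the Appendix follows Koltchinskii and Mendelson (2015).

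**2. Sample size and outlier rejection.** Let $x_1,\dots,x_n$ be a sample from a nonsingular $p$-variate normal distribution. By affine equivariance we take it to be $N(0,I)$. Write $P_n$ for an average over the sample, and $P_n\{\cdot\}$ for the fraction of points that satisfy a condition.

Let $\rho=\rho_n$ be continuous and nondecreasing, with $\rho(0)=0$ and with maximum 1, first reached at $c_0$. Put $d_i^2=(x_i-t)^\top C^{-1}(x_i-t)$. The *S*-estimate is any global minimizer $(t,C)$ of $|C|$ subject to

$$P_n\,\rho(d)\le r_n,\qquad r_n=\mathrm E\rho(\|x_1\|).\tag{2.1}$$

Pairs that satisfy (2.1) are called feasible. Requiring equality gives the same minimizers, because $C$ can otherwise be shrunk. A minimizer exists almost surely when $n(1-r_n)\ge p+1$, since every feasible ellipsoid $\{d\le c_0\}$ then contains $p+1$ points in general position.

The ARP is $\alpha_n=\Pr(\|x_1\|>c_0)\le r_n$. **Throughout the paper** we assume that

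$$p\to\infty,\qquad n/p\to\infty,\qquad r_n\to r<1,\qquad \alpha_n\to\alpha>0.\tag{2.2}$$

DEFINITION 1. The *rejection fraction* is $\hat\alpha=P_n\{d>c_0\}$. The *efficiency* is $\hat e=p^2/(2nD)$, where

$$D=\operatorname{tr}C^{-1}-p+\ln|C|+t^\top C^{-1}t .$$

Here $D$ is twice the Kullback–Leibler divergence of the fitted normal distribution from the true one. For the sample mean and covariance it is asymptotic to $p^2/(2n)$.

Let $Z$ be standard normal, with distribution function $\Phi$ and density $\varphi$. Put

$$\gamma=\sqrt{2p},\qquad z_i=\frac{\|x_i\|^2-p}{\gamma},\qquad y_i=\frac{d_i^2-p}{\gamma},\qquad \kappa_n=\frac{p^2}{n\gamma}=\frac{p^{3/2}}{\sqrt2\,n},$$

and let $\ell=-\ln|C|$ and $R_n(y)=\rho\big((p+\gamma y)_+^{1/2}\big)$. The *S*-estimate maximizes $\ell$ subject to $P_nR_n(y)\le r_n$. The standardized rejection point $a_n=(c_0^2-p)/\gamma$ tends to $a=\Phi^{-1}(1-\alpha)$.

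By passing to subsequences we may assume that $\kappa_n\to\kappa\in[0,\infty]$, and that $R_n$ converges to a left continuous nondecreasing function $R$ at its continuity points. Then $R=1$ on $(a,\infty)$ and $\mathrm ER(Z)=r$. Since $R$ is not constant, $\mathrm ER(Z+s)$ is strictly increasing in $s$.

The next two lemmas are proved in the Appendix. The first shows that the distances of individual points can be moved separately, at a quadratic cost in $\ell$. The second shows that the *S*-estimate cannot move them more cheaply.

LEMMA 1. *Let $\kappa>0$, let $w$ be a bounded function that is continuous almost everywhere, and let $s_n=O(\kappa_n)$ be constants. There are pairs $(0,C)$ for which*

$$P_n\big(y-z-s_n+\kappa_nw(z)\big)^2=o_P(\kappa_n^2),\qquad \ell/\gamma=s_n-\kappa_n\big(\tfrac12\mathrm Ew(Z)^2+o_P(1)\big).$$

Let $(\omega,\bar\kappa)=(1,\kappa)$ if $\kappa<\infty$, and $(\omega,\bar\kappa)=(\kappa_n,1)$ if $\kappa=\infty$.

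LEMMA 2. *Suppose that the S-estimate satisfies $\ell/(\gamma\omega)\ge L-o_P(1)$ for a constant $L$. Let $E_n$ be events with $\limsup\Pr(E_n)>0$. Then there is a subsequence, with one sample chosen from each of its events $E_n$, along which*

$$\ell/(\gamma\omega)\to\ell^*\ge L,\qquad D/(\gamma\omega)\to D^*+Q^*,$$

*and the empirical distribution of $(z_i,y_i/\omega)$ converges to that of a pair $(Z,Y)$. The constants are finite, and $D^*,Q^*\ge0$. With $s=\ell^*+D^*$,*

$$\begin{aligned}Y&=Z+s-U+V,&\mathrm ER(Y)&\le r&&\text{if }\kappa<\infty,\\ Y&=s-U+V,&\Pr(Y>0)&\le r&&\text{if }\kappa=\infty,\end{aligned}\tag{2.3}$$

*where the random variables $U$ and $V\ge0$ satisfy*

$$\mathrm EU^2\le2\bar\kappa D^*,\qquad \mathrm EV\le2Q^*,\qquad \Pr(V<c_*\theta^2Q^*\mid Z)\le\theta\tag{2.4}$$

*for all $0<\theta<1$ and an absolute constant $c_*>0$. If $Q^*=0$, the empirical distributions of $y_i/\omega$ are uniformly integrable.*

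To prove convergence in probability, we take $E_n$ to be the event that it fails by a fixed amount. It therefore suffices to check the limits supplied by Lemma 2. Note that by (2.4), either $Q^*=0$ and $V=0$, or $V>0$ almost surely.

THEOREM 1. *Assume (2.2). The Kolmogorov distance between the empirical distribution of the $d_i^2$ and the $\chi_p^2$ distribution tends to zero in probability if and only if $n/p^{3/2}\to\infty$. In that case $\hat\alpha\to\alpha$ in probability. If $n/p^{3/2}\to0$, then for every fixed $\beta\in(0,1)$, a fraction at least $\alpha-o_P(1)$ of the $d_i^2$ exceed the $1-\beta$ quantile of $\chi^2_p$.*

PROOF. First let $\kappa=0$. For $\eta>0$, the pair with $t=0$ and $C^{-1}=(1-\eta\gamma/p)I$ has $\ell/\gamma\to-\eta$ and $P_nR_n(y)\to\mathrm ER(Z-\eta)<r$. Hence Lemma 2 applies with $L=0$, and gives $U=0$ and $s\ge0$. By (2.4) with $\theta=1/2$,

$$r\ge\tfrac12\mathrm ER(Z+s)+\tfrac12\mathrm ER(Z+s+c_*Q^*/4).$$

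This forces $s=Q^*=0$. Thus $Y=Z$, which gives both convergence statements.

Now let $\kappa>0$. Fix $0<\pi<\alpha$ and $\eta>0$, put $a'=\Phi^{-1}(1-\pi)>a$, and apply Lemma 1 with

$$w(z)=\frac{1\{z\le a'\}}{1-\pi},\qquad s_n=\kappa_n\Big(\frac1{1-\pi}-\eta\Big).\tag{2.5}$$

Take $0<\eta'<\min(\eta\kappa,a'-a)$. All but $o_P(n)$ of the points with $z_i\le a'$ have $y_i\le z_i-\eta'$, and $R(z-\eta')=1$ for $z>a'$. So $P_nR_n(y)\le\mathrm ER(Z-\eta')+o_P(1)$, and the pair is feasible with probability tending to one. Letting $\eta\downarrow0$ and $\pi\uparrow\alpha$ shows that Lemma 2 applies with $L=\bar\kappa/\{2(1-\alpha)\}$.

If $\kappa<\infty$, then

$$\frac{\kappa}{2(1-\alpha)}\le\ell^*\le s-\frac{\mathrm EU^2}{2\kappa}\le s-\mathrm EU+\frac\kappa2\le\mathrm EY+\frac\kappa2 .$$

Hence $\mathrm EY>0$, and $Y$ is not standard normal.

If $\kappa=\infty$, let $\pi^*=\Pr(Y>0)$. We have $s\ge\ell^*>0$, and $U\ge s$ on $\{Y\le0\}$. Therefore

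$$\ell^*=s-D^*\le s-\tfrac12\mathrm EU^2\le s-\tfrac12(1-\pi^*)s^2\le\frac1{2(1-\pi^*)},\tag{2.6}$$

so $\pi^*\ge\alpha$. Since $Y$ is the limit of $y_i/\kappa_n$ and $\kappa_n\to\infty$, the last assertion follows. With $\beta<\alpha$, it also rules out convergence to $\chi^2_p$. □

**3. Limiting distances and efficiency.** We now find the limits when $\rho$ does all of its rising within the range of the good data. The condition is

$$R_n\to R\ \text{ pointwise, where $R$ is continuous and } R(-\infty)=0.\tag{3.1}$$

The convergence is then uniform. For $\lambda>0$, let $T_\lambda(x)$ be the smallest minimizer over $y$ of $\frac12(x-y)^2+\lambda R(y)$. This proximal map is nondecreasing and satisfies $0\le x-T_\lambda(x)\le\sqrt{2\lambda}$. The minimizer is unique except at the countably many jumps of $T_\lambda$.

For $0<\kappa<\infty$, consider the following problem in a number $s$ and a random variable $U$ defined jointly with $Z$:

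$$\text{maximize }\ s-\frac{\mathrm EU^2}{2\kappa}\quad\text{subject to}\quad\mathrm ER(Z+s-U)\le r.\tag{3.2}$$

LEMMA 3. *Under (3.1), problem (3.2) has a solution, which is unique for all but countably many $\kappa$. Every solution has $s\ge\kappa$, and for some $\lambda>0$,*

$$Z+s-U=T_\lambda(Z+s),\qquad\mathrm ER\big(T_\lambda(Z+s)\big)=r,\qquad\mathrm EU=\kappa.\tag{3.3}$$

PROOF. Let $J(s)$ be the infimum of $\mathrm EU^2$ under the constraint. For $s\le0$ it is attained at $U=0$.

For $s>0$, the function $N(\lambda)=\mathrm ER(T_\lambda(Z+s))$ is nonincreasing. It is continuous, because $T_\lambda(x)$ is continuous in $\lambda$ wherever the minimizer is unique. Since $N(0+)>r$ and $N(\infty)=0$, some $\lambda$ has $N(\lambda)=r$. For any $U$ that satisfies the constraint,

$$\tfrac12\mathrm EU^2\ge\mathrm E\big[\tfrac12U^2+\lambda R(Z+s-U)\big]-\lambda r.$$

Minimizing inside the expectation shows that $J(s)$ is attained by $U=Z+s-T_\lambda(Z+s)$ and by no other $U$.

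Adding the same constant to $s$ and $U$ preserves the constraint, so $\sqrt J$ is Lipschitz. Also $\Pr(Z+s-U\le a)\ge1-r$, so $J$ grows quadratically as $s\to\infty$. Thus (3.2) has a solution, and optimizing the added constant gives $\mathrm EU=\kappa$. The choice $s=U=\kappa$ has value $\kappa/2$, while a solution has $\mathrm EU^2\ge\kappa^2$. Hence $s\ge\kappa$.

Finally, an optimal $s$ is a subgradient of the convex function $\kappa\mapsto\max_s\{\kappa s-J(s)/2\}$, which is differentiable outside a countable set. □

THEOREM 2. *Assume (2.2) and (3.1), and let $\kappa_n\to\kappa$. The following limits hold in probability.*

(a) *If $0<\kappa<\infty$, then, with the infimum taken over the solutions of (3.2),*

$$\inf\Big\{P_n\big|y-T_\lambda(z+s)\big|+\big|\hat e-\kappa^2/\mathrm EU^2\big|\Big\}\to0.$$

(b) *If $\kappa=\infty$, then $\hat\alpha\to r$ and $\hat e\to1-r$. The empirical distribution of $n(d_i^2-p)/p^2$ converges to the distribution with mass $1-r$ at $0$ and mass $r$ at $1/(1-r)$.*

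PROOF. (a) Take a solution of (3.2), and let $\lambda$ be the largest root of $N(\lambda)=r$. For $\lambda'>\lambda$, apply Lemma 1 with $s_n=s$ and $\kappa w(z)=z+s-T_{\lambda'}(z+s)$. The resulting pair is feasible with probability tending to one, since $P_nR_n(y)\to N(\lambda')<r$. Letting $\lambda'\downarrow\lambda$ shows that Lemma 2 applies with $L$ equal to the value of (3.2).

In a limit given by that lemma, $(s,U)$ satisfies the constraint in (3.2), because $V\ge0$. Moreover,

$$L\le s-D^*\le s-\mathrm EU^2/(2\kappa).$$

So $(s,U)$ is a solution and $D^*=\mathrm EU^2/(2\kappa)$. In particular $U\ge0$ and $\mathrm EU>0$. If $V>0$ almost surely, then $(s,(U-V)_+)$ satisfies the constraint and has a larger value, which is impossible. Hence $Q^*=0$ and $Y=T_\lambda(Z+s)$.

Since $T_\lambda$ is continuous almost everywhere, uniform integrability gives $P_n|y-T_\lambda(z+s)|\to0$. Also $\hat e=\gamma\kappa_n/(2D)\to\kappa^2/\mathrm EU^2$.

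(b) Use (2.5) with any $0<\pi<r$. All but $o_P(n)$ of the points with $w(z_i)>0$ have $y_i\le-\eta\kappa_n/2$. By (3.1), $P_nR_n(y)\le\pi+o_P(1)$. Thus Lemma 2 applies with $L=1/\{2(1-r)\}$.

Since $\pi^*\le r$, equality holds throughout (2.6). This gives $\pi^*=r$, $s=2D^*=1/(1-r)$ and $U=s\,1\{Y\le0\}$. On $\{Y\le0\}$ we then have $Y=V=0$, so $Q^*=0$. On $\{Y>0\}$ it follows that $Y=s$. This identifies the limiting distribution, and $\hat e\to1/(2D^*)=1-r$. Finally, $\liminf\hat\alpha\ge\pi^*=r$, while $\hat\alpha\le r_n$ by (2.1). □

3.1. *Example: the biflat.* Let $k(u)=(1-u^2)_+^2$. The biflat has $\rho'(d)$ proportional to $k((d-M)/c)$. Choose $M$ and $c$ to give $r_n=1/2$ and a fixed ARP $\alpha<1/2$. The ARP fixes $M+c$, and $\mathrm E\rho$ is then increasing in $c$. By the normal approximation and symmetry, $M-\sqrt p\to0$ and $c\to a/\sqrt2$. Thus (3.1) holds, and $R_n'$ converges uniformly to

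$$R'(y)=\frac{15}{16a}\,k(y/a).$$

Put $Y=T_\lambda(Z+s)$ and $b=15\lambda/(16a)$. The first order condition for $T_\lambda$, together with (3.3), gives

$$Y+b\,k(Y/a)=Z+s,\qquad b\,\mathrm Ek(Y/a)=\kappa.\tag{3.4}$$

The function $y+b\,k(y/a)$ is strictly increasing exactly when $b\le b_0=3\sqrt3\,a/8$.

THEOREM 3. *Consider the 50% breakdown biflat S-estimate with fixed ARP $\alpha\in(0,1/2)$, and let $p\to\infty$ and $n/p\to\infty$. Then $\hat\alpha\to\alpha$ in probability if and only if $n/p^{3/2}\to\infty$. If $n/p^{3/2}\to0$, then $\hat\alpha$ and $\hat e$ tend to $1/2$ in probability. If $\kappa_n\to\kappa\in(0,\infty)$, then*

$$\hat\alpha\ge1-\Phi\big(a-\min(\kappa,a/8)\big)-o_P(1).\tag{3.5}$$

*If also $\kappa>b_0$, only $o_P(n)$ of the $y_i$ lie in the nonempty interval*

$$\{au:\ 0<u<1,\ u(1-u^2)>a/(4\kappa)\}.\tag{3.6}$$

PROOF. Theorems 1 and 2(b) cover $\kappa=0$ and $\kappa=\infty$, so let $0<\kappa<\infty$. By (3.4), $Z$ is a function of $Y$, so $Y$ has no atoms. By Theorem 2(a) it is therefore enough to prove the corresponding statements about $Y$, for every solution of (3.2).

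Let $x^*=\sup\{x:T_\lambda(x)\le a\}\ge a$ and $z^*=x^*-s$. Then $\Pr(Y>a)=1-\Phi(z^*)$. If $x^*=a$, Lemma 3 gives $z^*\le a-\kappa$. If $x^*>a$, we show in the Appendix that $z^*\le7a/8$. This proves (3.5), and with it the first assertion.

At $y=au$ with $0<u<1$, the function minimized by $T_\lambda$ has second derivative $1-(4b/a)u(1-u^2)$. Since $b\ge\kappa$, this is negative on (3.6), so $Y$ takes no values there. The interval is nonempty because $u(1-u^2)$ has maximum $2/(3\sqrt3)$ on $(0,1)$. □

REMARK 1. For $\kappa>b_0$, the distances of a normal sample form two groups with an almost empty interval between them. Such a plot would ordinarily be taken as evidence of contamination.

REMARK 2. For $\alpha=0.01$, a coarse numerical solution of (3.3) gives rejection fractions of about 4%, 14% and 36% at $\kappa=0.5$, $1$ and $1.9$. With $p=100$, the first two values of $\kappa$ correspond to $n\approx1400$ and $n\approx700$. These figures only illustrate the limiting equations. Their accuracy at finite $p$ has not been examined.

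**4. Corrected distances.** Equation (3.4) suggests adding back to each square distance the reduction caused by the point's own weight. For fixed weights this is the first order form of the usual deletion formula. The next theorem, proved in the Appendix, shows that it remains valid however the weights depend on the data. No optimality is assumed.

THEOREM 4. *Let $p\to\infty$, let $\kappa_n$ be bounded and fix $K\ge1$. For weights with $0\le w_i\le K$ and $P_nw=1$, and for $|\tau-1|\le K/\sqrt p$, let $d_i$ be the distances based on*

$$t=P_n[wx],\qquad C=\tau P_n[w(x-t)(x-t)^\top].\tag{4.1}$$

*Put*

$$\tilde d_i^{\,2}=d_i^2+\frac{p^2}{n}\,w_i-m,$$

*where $m$ makes the median of the $\tilde d_i^{\,2}$ equal to $p$. Then*

$$\sup_{w,\tau}\ P_n\big|\tilde d^{\,2}-\|x\|^2\big|=o_P(\sqrt p).$$

*In particular, for fixed $\beta\in(0,1)$, the fraction of the $\tilde d_i^{\,2}$ above the $1-\beta$ quantile of $\chi^2_p$ tends to $\beta$ in probability, uniformly in $w$ and $\tau$.*

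The biflat estimating equations are (4.1) with $w_i=R_n'(y_i)/P_nR_n'(y)$. Rocke (1996) also proposed an *M*-estimator that solves these equations with median scaling in place of (2.1). It sets the $h$th smallest $d_i^2$ equal to the $h/(n+1)$ quantile of $\chi_p^2$, where $h=\lfloor(n+p+1)/2\rfloor$.

COROLLARY 1. *Use the biflat function of Section 3.1, and let $p\to\infty$ and $\kappa_n\to\kappa<\infty$. Then $P_n|\tilde d^{\,2}-\|x\|^2|=o_P(\sqrt p)$ for the S-estimate, and for any median scaled solutions with $P_nR_n'(y)$ bounded away from zero. If*

$$\kappa<\kappa_0=\int_0^{b_0}(b_0-u)\varphi(u)\,du,$$

*such median scaled solutions have $\hat\alpha\ge1-\Phi(a-\kappa)-o_P(1)$.*

PROOF. For the *S*-estimate, every limit from Lemma 2 has $\mathrm ER'(Y)>0$, by (3.4) if $\kappa>0$ and because $Y=Z$ if $\kappa=0$. So $\max w_i=O_P(1)$. The constraint then has nonzero derivative under scaling of $C$, and the Lagrange conditions give (4.1).

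For both estimators $\tau=p/P_n[wd^2]=1+O(p^{-1/2})$, since the weights vanish outside a bounded range of $y$. Theorem 4 therefore applies.

For median scaled solutions, choose samples and subsequences as in the proof of Lemma 2. By Theorem 4, the limits satisfy (3.4) for some $s$ and some $b\ge\kappa$, and $0$ is a median of $Y$.

Suppose that $b>b_0$. On $\{Y\ge0\}$ we have $Z+s\ge Y+b_0k(Y/a)\ge b_0$. This event has probability at least $1/2$, so $s\ge b_0$. On $\{Y\le0\}$ we then have $b\,k(Y/a)\ge(Z+b_0)_+$. Hence $\kappa\ge\mathrm E[(Z+b_0)_+;Z\le0]=\kappa_0$, a contradiction.

Thus $Y$ is a strictly increasing continuous function of $Z$. The median condition gives $s=b$, and $\Pr(Y>a)=1-\Phi(a-b)\ge1-\Phi(a-\kappa)$. □

**5. Conclusion.** An *S*-estimator that keeps a positive ARP in high dimension needs many more than $p^{3/2}$ normal observations before its distances can be referred to $\chi^2_p$. When $p\ll n\ll p^{3/2}$, the globally optimal 50% breakdown biflat discards half of a good sample. At the critical size the distortion is described by a one-dimensional problem, and it can be removed by adding $p^2w_i/n$ to each square distance and recentering.

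We have not established a correction for $n\ll p^{3/2}$. Local solutions are covered only by Section 4. The efficiency results concern the joint loss $D$, not location separately.

## APPENDIX

PRELIMINARY BOUNDS. Put $H_i=x_ix_i^\top-I$, $\langle A,B\rangle=\operatorname{tr}AB$ and $G_{ij}=\langle H_i,H_j\rangle$. The operator, Frobenius and trace norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The standard tools used below are in Vershynin (2018).

Theorem 3.3 of Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2011) has the following consequence. Let $X_1,\dots,X_n$ be independent centered vectors in $\mathbb R^N$ whose one-dimensional projections have uniformly bounded subexponential norms. Suppose that $n\to\infty$, $n/N\to0$ and $\max_i|\|X_i\|^2/N-1|\to0$ in probability. Then their Gram matrix, divided by $N$, differs from $I$ by $o_P(1)$ in operator norm.

Apply this to $H_i/\sqrt2$, with $N=p(p+1)/2$. The Hanson–Wright inequality gives the subexponential bound, and $\|H_i\|_F^2=\|x_i\|^4-2\|x_i\|^2+p$. Since $\kappa>0$ implies $n=O(p^{3/2})$,

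$$\|G/p^2-I\|=o_P(1)\qquad\text{if }\kappa>0.\tag{A.1}$$

Next, uniformly over symmetric $A$,

$$P_n|\langle A,H\rangle|\le\sqrt2\|A\|_F+O_P(1)\min\Big\{\frac p{\sqrt n}\|A\|_F,\ \sqrt{\frac pn}\,\|A\|_*\Big\}.\tag{A.2}$$

Indeed, $\mathrm E\langle A,H\rangle^2=2\|A\|_F^2$. Let $\epsilon_i$ be independent random signs. By symmetrization and contraction, the expected largest deviation of $P_n|\langle A,H\rangle|$ from its mean is at most $4\mathrm E\|P_n[\epsilon H]\|_F$ on the Frobenius unit ball, and at most $4\mathrm E\|P_n[\epsilon H]\|$ on the trace norm unit ball. The first bound is $O(p/\sqrt n)$. The second is $O(\sqrt{p/n})$, by Bernstein's inequality and a net of the sphere.

A nonnegative quadratic polynomial $q$ is a sum of squares of affine functions. The sample second moment matrix of $(x,1)$ is consistent in operator norm. So, with probability tending to one,

$$P_nq\le2\,\mathrm Eq\quad\text{for all such }q,\tag{A.3}$$

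where $\mathrm Eq$ is the integral of $q$ under $N(0,I)$. Also, uniformly over such $q$, intervals $\mathcal I$ and $0<\theta<1$,

$$P_n\{z\in\mathcal I,\ q<c_*\theta^2\mathrm Eq\}\le\theta\Pr(Z\in\mathcal I)+o_P(1).\tag{A.4}$$

To prove (A.4), let $g(x)=v^\top x+v_0$ have $\mathrm Eg^2=1$, and condition on a value $\|x\|^2\ge p/2$. Then $\Pr(|g|\le h)\le K_0h$ for $h\le1/4$, with an absolute constant $K_0\ge2$. For $\|v\|\ge1/2$, this holds because $v^\top x$ has bounded density. For $0<\|v\|<1/2$, it holds because $|v_0|\ge\sqrt3/2$ and a symmetric unimodal density is at most 1 outside $[-1/2,1/2]$. The case $v=0$ is trivial.

The sets $\{z\in\mathcal I,|g|\le h\}$ have Vapnik–Chervonenkis dimension $O(p)$. Their empirical measures are therefore at most $K_0h\Pr(Z\in\mathcal I)+\varepsilon_n$, with a single $\varepsilon_n=o_P(1)$. Take $h=\theta/(2K_0)$. Consider any set of points with $z_i\in\mathcal I$ that makes up a fraction greater than $\theta\Pr(Z\in\mathcal I)+2\varepsilon_n$ of the sample. On this set each $g^2$ has average at least $h^2/2$, so $q$ has average at least $h^2\mathrm Eq/2$. This gives (A.4) with $c_*=1/(8K_0^2)$.

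PROOF OF LEMMA 1. Let $w_i=w(z_i)$ and $A=-P_n[wH]$. Put $C^{-1}=I+A+\xi I$, with $\xi$ chosen so that $\operatorname{tr}(A+\xi I)=\gamma s_n$. Then

$$\xi=\gamma(s_n+P_n[wz])/p=O_P(\kappa_n/\sqrt p)=o_P(1).$$

By spherical symmetry, $\mathrm EA=-(\gamma/p)\mathrm E[w(z_1)z_1]\,I$. Bernstein's inequality and a net give $\|A-\mathrm EA\|=O_P(\sqrt{p/n})$. Thus $\|C^{-1}-I\|=o_P(1)$. With probability tending to one, $C$ is positive definite and

$$\ell=\gamma s_n-\big(\tfrac12+o_P(1)\big)\|A+\xi I\|_F^2,\qquad y_i=z_i+s_n-\frac{(Gw)_i}{n\gamma}+\xi z_i .$$

By (A.1), $(Gw)_i/(n\gamma)$ differs from $\kappa_nw_i$ by $o_P(\kappa_n)$ in root mean square, and

$$\|A\|_F^2=w^\top Gw/n^2=\gamma\kappa_n\big(\mathrm Ew(Z)^2+o_P(1)\big).$$

Finally, $\|\xi I\|_F^2=O_P(\kappa_n^2)=o_P(\gamma\kappa_n)$, since $\kappa_n/\gamma=p/(2n)$. □

PROOF OF LEMMA 2. *Step 1: a decomposition.* Let $0<\delta\le1/4$. Write $C^{-1}-I=A_0+A_1+A_2$, splitting the spectral decomposition according to whether the eigenvalue $\beta$ of $C^{-1}$ lies in $(0,1+\delta]$, $(1+\delta,1/\delta]$ or $(1/\delta,\infty)$. Put

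$$B=I+A_0+A_1,\qquad v=-2Bt,\qquad q(x)=(x-t)^\top A_2(x-t)\ge0,\qquad Q=\mathrm Eq,$$

$$D_0=\operatorname{tr}B-p-\ln|B|+t^\top Bt\ge0,\qquad \Lambda=\ell-\ln|B|=\sum_{\beta>1/\delta}\ln\beta .$$

Direct expansion gives

$$d_i^2-\|x_i\|^2=\ell+D_0-\Lambda+\langle A_0+A_1,H_i\rangle+v^\top x_i+q(x_i),\tag{A.5}$$

and $D=D_0+Q-\Lambda$. Since $\ln\beta\le(\beta-1)/\sqrt\beta$ for $\beta\ge1$, we have $0\le\Lambda\le\sqrt\delta\,Q$. Hence $D_0\le D\le D_0+Q$ and $Q\le2D$. The inequality $\beta-1-\ln\beta\ge(\beta-1)^2/\{2\max(\beta,1)\}$ and the bound $\|B\|\le1/\delta$ give

$$\|A_0\|_F^2\le2(1+\delta)D_0,\qquad\max\{\|A_1\|_F^2,\ \|A_1\|_*,\ \|v\|^2\}\le4D_0/\delta.\tag{A.6}$$

*Step 2: a global bound.* Put $\theta=(1-r)/4$ and $c_1=c_*\theta^2$, and take $\sqrt\delta=c_1/2$. Let $f_i=\langle A_0+A_1,H_i\rangle+v^\top x_i$. By (A.2), (A.3) and (A.6),

$$P_n|f|\le O_P(1+p/\sqrt n)\sqrt D .$$

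By feasibility, a fraction at least $1-r_n$ of the points have $y_i\le a_n$. Each of the conditions $z_i<\Phi^{-1}(\theta)$, $q(x_i)<c_1Q$ and $|f_i|>P_n|f|/\theta$ holds for a fraction at most $\theta+o_P(1)$, the second by (A.4). So with probability tending to one, some point has $y_i\le a_n$ and satisfies none of the three. Evaluating (A.5) at that point gives

$$\ell+\tfrac12c_1D\le O(\gamma)+O_P(1+p/\sqrt n)\sqrt D .$$

Thus $\ell+c_1D/4\le O_P(\gamma+p^2/n)$. With the assumed lower bound on $\ell$, this yields $|\ell|+D=O_P(\gamma\omega)$.

*Step 3: passage to the limit.* Use Step 1 again, now with $\delta\to0$ so slowly that $(\sqrt{p/n}+1/\gamma)/\delta\to0$. By (A.2), (A.3) and (A.6),

$$P_n|\langle A_1,H\rangle+v^\top x|=O_P\big(\sqrt{D/\delta}+\sqrt{p/n}\,D/\delta\big)=o_P(\gamma\omega).$$

Put $U_i=-\langle A_0,H_i\rangle/(\gamma\omega)$ and $V_i=q(x_i)/(\gamma\omega)$. Then (A.5) becomes

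$$\frac{y_i}\omega=\frac{z_i}\omega+\frac{\ell+D_0}{\gamma\omega}-U_i+V_i+e_i,\qquad P_n|e|=o_P(1).\tag{A.7}$$

If $\kappa>0$, then (A.1) and (A.6) give

$$P_nU^2\le\frac{\|G\|\,\|A_0\|_F^2}{n\gamma^2\omega^2}\le\big(2\bar\kappa+o_P(1)\big)\frac{D_0}{\gamma\omega}.$$

If $\kappa=0$, then (A.2) gives $P_n|U|=O_P(\sqrt{\kappa_n+1/\gamma})=o_P(1)$. In both cases $P_nV\le2Q/(\gamma\omega)$ by (A.3).

Intersect $E_n$ with the event that all the $O_P$ bounds hold with a fixed constant and all the $o_P$ bounds hold with a fixed null sequence. Include among them the lower bound on $\ell$, the bound $P_nz^2=O_P(1)$ and the convergence of the empirical distribution of the $z_i$. For a large enough constant and a slow enough null sequence, the intersection is nonempty infinitely often. Choose a sample from each nonempty intersection.

Along a further subsequence, $(\ell,D_0,Q)/(\gamma\omega)$ converges to a limit $(\ell^*,D^*,Q^*)$, and the empirical distribution of $(z_i,U_i,V_i)$ converges to that of a vector $(Z,U,V)$. Equation (A.7) gives the representations in (2.3), and the uniform integrability when $Q^*=0$. Fatou's lemma gives the moment bounds in (2.4). The conditional bound follows from (A.4), applied to open sets.

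If $\kappa<\infty$, then $\liminf R_n(y_n)\ge R(y)$ whenever $y_n\to y$, so feasibility gives $\mathrm ER(Y)\le r$. If $\kappa=\infty$, then $a_n/\omega\to0$, so $P_n\{y>a_n\}\le r_n$ gives $\Pr(Y>0)\le r$. □

COMPLETION OF THE PROOF OF THEOREM 3. Suppose that $x^*>a$. For $x>x^*$, the first order condition gives $T_\lambda(x)=x$. At $x=x^*$, therefore, both $x^*$ and the left limit $y_0=T_\lambda(x^*-)\le a$ are minimizers. With $\Delta=x^*-y_0>0$,

$$\Delta=\lambda R'(y_0),\qquad\tfrac12\Delta^2=\lambda\big(1-R(y_0)\big).$$

Thus $u=y_0/a$ lies in $(-1,1)$. Since $1-R(au)=R(-au)=(1-u)^3(8+9u+3u^2)/16$,

$$\Delta=\frac{2a(1-u)(8+9u+3u^2)}{15(1+u)^2},\qquad \Delta R(y_0)=\frac a{120}(1-u^2)(64-33u^2+9u^4)\le\frac{8a}{15}.$$

The inequality $\Delta>a(1-u)$ reduces to $12u+9u^2<1$, so $y_0<a/12$.

Let $F(z)=R(T_\lambda(z+s))\,1\{z<z^*\}$. By (3.3), $\mathrm EF(Z)=\Phi(z^*)-1/2$. Since $T_\lambda(x)\le\min(x,y_0)$ for $x<x^*$, and $\int_{-a}^0R=5a/32$,

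$$\mu:=\int F(z)\,dz\le\int_{-a}^{y_0}R+\Delta R(y_0)\le\Big(\frac5{32}+\frac1{12}+\frac8{15}\Big)a .$$

If $F(z)>1/2$, then $y=T_\lambda(z+s)$ lies in $(0,y_0]$. In that case $z+s=y+\lambda R'(y)>\lambda R'(y_0)=x^*-y_0$, and so $z>z^*-a/12$.

Suppose that $z^*>\mu+a/12$. Then $F$ exceeds $1/2$ only on $(\mu,\infty)$. Put $\mu_1=\int\min(F,1/2)$. Among functions with values in $[0,1/2]$ and integral $\mu_1$, the normal expectation is largest for $\frac12 1\{|z|\le\mu_1\}$. Hence

$$\mathrm EF(Z)\le\Phi(\mu_1)-\tfrac12+\varphi(\mu)(\mu-\mu_1)\le\Phi(\mu)-\tfrac12<\Phi(z^*)-\tfrac12,$$

a contradiction. Therefore $z^*\le\mu+a/12<7a/8$. □

PROOF OF THEOREM 4. We may assume that $\kappa_n\to\kappa<\infty$. All bounds below are uniform in $w$ and $\tau$. Put $\Gamma=1+p^2/n=O(\gamma)$ and $W=P_n[wH]$. By (A.2) and duality, $\|W\|_F^2=O_P(\Gamma)$. By (A.3), $\|t\|=O_P(1)$.

First take $\tau=1$, so that $C=I+W-tt^\top$. By (A.3), $\|C\|\le2K$ with probability tending to one. At least $n/(2K)$ of the weights exceed $1/2$. Applying (A.4) with $\theta=1/(4K)$ to $q(x)=(v^\top(x-t))^2$, for unit vectors $v$, therefore shows that $\|C^{-1}\|=O_P(1)$.

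Write

$$C^{-1}=I-W+A,\qquad A=tt^\top+(C-I)C^{-1}(C-I).$$

Then $\|A\|=O_P(1)$ and $\|A\|_*=O_P(\Gamma)$, so $\|A\|_F^2=O_P(\Gamma)$. We have

$$d_i^2=\|x_i\|^2-\langle W,H_i\rangle+\big[\langle A,H_i\rangle-2t^\top C^{-1}x_i\big]+m_0,$$

where $m_0=-\gamma P_n[wz]+\operatorname{tr}A+t^\top C^{-1}t=O_P(\gamma)$. By (A.2) and (A.3), the bracket has mean absolute value $O_P(\sqrt\Gamma+\sqrt{p/n}\,\Gamma)=o_P(\gamma)$.

The term $\langle W,H_i\rangle=(Gw)_i/n$ differs from $p^2w_i/n$ by $o_P(\gamma)$ in mean absolute value. If $\kappa>0$, this follows from (A.1). If $\kappa=0$, both quantities have mean absolute value $O_P(\Gamma)=o_P(\gamma)$, the first by (A.2). Hence

$$P_n\big|d^2+p^2w/n-\|x\|^2-m_0\big|=o_P(\gamma).\tag{A.8}$$

In particular $P_n|d^2-p|=O_P(\gamma)$. Dividing the $d_i^2$ by $\tau$ therefore changes them by a common constant and by errors of mean absolute value $O_P(1)$. So (A.8) holds for general $\tau$, with a different $m_0$. The $z_i$ are asymptotically standard normal, with unique median $0$, so $m-m_0=o_P(\gamma)$. □
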